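# Minimax Wavelet Density Estimation for Associated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be the common marginal density of an associated sequence whose covariance tails satisfy $u(n)\le C_0n^{-\alpha}$. We suppose that $f$ is bounded, compactly supported and ranges over a sufficiently large ball of the Besov space $B^s_{p,q}$ with $s\ge 1/p$. Nothing is assumed about joint densities. We find the minimax exponent of the mean squared $L_{p'}$-loss for all $\alpha>0$ and $2\le p'<\infty$, and for $p'=\infty$ when $s>1/p$. The upper and lower bounds agree up to constants, except in two boundary cases, where they agree up to logarithmic factors. If $\alpha\neq2$, $p'\ge p$ and $p'>2(1+\alpha)$, the linear wavelet estimator is minimax up to a constant.

## 1 Introduction

Random variables $X_1,X_2,\ldots$ are called *associated* when, for each $n$, any two coordinatewise nondecreasing square integrable functions of $(X_1,\ldots,X_n)$ have nonnegative covariance (Esary, Proschan and Walkup (1967)). The strength of the dependence is commonly measured by the coefficient of Cox and Grimmett (1984),
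$$u(n)=\sup_{i\ge1}\sum_{i':|i'-i|\ge n}\mathrm{Cov}(X_i,X_{i'}).$$
We study how accurately a common marginal density $f$ can be recovered from $X_1,\ldots,X_N$ when all that is known about the dependence is association and the bound $u(n)\le C_0n^{-\alpha}$.

Prakasa Rao (2003) considered the linear wavelet estimator $\hat f_N$ at level $j_0$ in this setting. For $f\in B^s_{p,q}$ and $p'\ge\max(2,p)$, he bounded $E\|\hat f_N-f\|_{p'}^2$ by means of the Rosenthal inequality of Shao and Yu (1996). The covariance term in that argument contributes a quantity of order $2^{4j_0}/N$ (see Section 4). Chaubey, Doosti and Prakasa Rao (2006) treated derivatives of $f$, and Chesneau, Dewan and Doosti (2012) treated size-biased samples.

For independent observations, the minimax exponents are due to Donoho, Johnstone, Kerkyacharian and Picard (1996). Gannaz and Wintenberger (2010) recover these exponents under weak dependence. They require decay of exponential type and, for their covariance-type coefficients, bounded joint densities. Ragache and Wintenberger (2006) allow polynomial decay, assuming bounded joint densities or a dynamical system structure. Dedecker and Merlevède (2017) obtain $L_{p'}$ bounds under conditions on the conditional distributions given the past. We know of no published result that gives the minimax $L_{p'}$-risk under association and a bound on $u(n)$ alone.

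Put
$$\nu=2(1+\alpha),\qquad \gamma=\max\Big\{1,\frac3{1+\alpha}\Big\},\qquad s'=s+\frac1{p'}-\frac1p,$$
$$\tau_1=\frac{2s}{2s+\gamma},\qquad \tau_2=\frac{2s'}{2s-2/p+\gamma+2/\nu},\qquad \tau=\min(\tau_1,\tau_2).\tag{1.1}$$
Consider bounded densities on $[0,1]$ in a sufficiently large ball of $B^s_{p,q}$, with $s\ge1/p$, $s>0$, $s'>0$ and $p'\ge2$. We prove that the minimax value of the mean squared $L_{p'}$-loss is of exact order $N^{-\tau}$ if $\alpha\ne2$ and $\tau_1\neq\tau_2$. In the remaining cases it is $N^{-\tau}$ up to logarithmic factors (Theorem 3.8).

We also prove a bound for the linear estimator (Theorem 3.5). It shows that this estimator is minimax if $\alpha\ne2$, $p'\ge p$ and $p'>\nu$. This differs from the independent case, where linear estimators lose a power of $N$ when $p'>p$.

The main tool is a tail inequality, summed over all translates of a wavelet, which shows that the errors in the empirical coefficients behave like a weak-$\ell_\nu$ sequence. The lower bound uses stationary associated sequences that are built from moving maxima and contain ties.

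## 2 Preliminaries

Let $\phi$ and $\psi$ be an orthonormal scaling function and wavelet, compactly supported and of class $C^{r+1}$ for an integer $r\ge1$. The moments of $\psi$ of orders $0,\ldots,r$ then vanish. Write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and let $\alpha_{j,k}$ and $\beta_{j,k}$ be the corresponding coefficients of $f$. Set $P_jf=\sum_k\alpha_{j,k}\phi_{j,k}$, $D_jf=\sum_k\beta_{j,k}\psi_{j,k}$ and
$$\|f\|_{B^s_{p,q}}=\|P_0f\|_p+\big\|(2^{js}\|D_jf\|_p)_{j\ge0}\big\|_{\ell_q}.$$
Our conditions are the following. The interval $[0,1]$ is only a normalization.

**(A1)** The sequence $\{X_i\}$ is associated, each $X_i$ has density $f$, and $u(n)\le C_0n^{-\alpha}$ for $n\ge1$. Here $C_0,\alpha>0$.

**(A2)** The density $f$ vanishes outside $[0,1]$, $\|f\|_\infty\le M$ and $\|f\|_{B^s_{p,q}}\le M$. Here $1\le p,q\le\infty$, $0<s<r+1$ and $s\ge1/p$.

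**(A3)** $2\le p'\le\infty$ and $s'>0$. The second requirement is automatic if $p'<\infty$.

The letters $C,c,c_0,c_1,\ldots$ denote positive constants. They may depend on the parameters in (A1)–(A3), on the wavelets and on fixed auxiliary functions. They do not depend on $N$, on the level, or otherwise on the law of the sequence.

Let $K_j$ be the set of $k$ for which the support of $\phi_{j,k}$ or of $\psi_{j,k}$ meets $[0,1]$. Then $|K_j|\le C2^j$. For $v=(v_k)_{k\in K_j}$ put
$$\|v\|_{j,\rho}=\Big(2^{-j}\sum_{k\in K_j}|v_k|^\rho\Big)^{1/\rho},$$
read as a maximum if $\rho=\infty$. For $g=\phi$ or $\psi$ and $1\le\rho\le\infty$, one has (Meyer (1990))
$$c\|v\|_{j,\rho}\le\Big\|\sum_{k\in K_j}v_kg(2^j\cdot-k)\Big\|_\rho\le C\|v\|_{j,\rho}.\tag{2.1}$$
Let $b_j=(2^{j/2}\beta_{j,k})_{k\in K_j}$. By (A2) and (2.1), there is $c_0\ge1$ such that
$$\|b_j\|_{j,p}\le c_02^{-js},\qquad \|b_j\|_{j,p'}\le\begin{cases}C2^{-js'},&p'\ge p,\\ C2^{-js},&p'\le p.\end{cases}\tag{2.2}$$

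The empirical coefficients are $\hat\alpha_{j,k}=N^{-1}\sum_{i\le N}\phi_{j,k}(X_i)$ and $\hat\beta_{j,k}=N^{-1}\sum_{i\le N}\psi_{j,k}(X_i)$. The linear estimator is
$$\hat f_N=\sum_{k\in K_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k}.\tag{2.3}$$

Put $\bar N=N$ if $\alpha\ne2$ and $\bar N=N/(\log N)^4$ if $\alpha=2$. We take $N$ large enough that $1<\bar N\le N$. Define
$$\epsilon_j=(2^{j\gamma}/\bar N)^{1/2},\qquad z_j=2^{j/\nu}\epsilon_j,$$
and define real numbers $J_1,J_2$ by
$$2^{J_1(2s+\gamma)}=\bar N=2^{J_2(2s-2/p+\gamma+2/\nu)}.$$
Then $\epsilon_{J_1}=2^{-J_1s}$ and $z_{J_2}=2^{-J_2(s-1/p)}\le1$. Also $J_1\le J_2$ if and only if $p\le\nu$.

For $p\neq\nu$, define $\theta_j$ and $\lambda_j$ by
$$\lambda_j=\epsilon_j\theta_j^{-1/\nu}=2^{-js}\theta_j^{-1/p}.\tag{2.4}$$
Our second estimator is
$$\tilde f_N=\sum_{k\in K_0}\hat\alpha_{0,k}\phi_{0,k}+\sum_{0\le j\le\max(J_1,J_2)}\ \sum_{k\in K_j}2^{-j/2}\eta_j(2^{j/2}\hat\beta_{j,k})\psi_{j,k},\tag{2.5}$$
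where
$$\eta_j(y)=\begin{cases}y,& j\le\min(J_1,J_2),\\ \mathrm{sgn}(y)(|y|-\lambda_j)_+,&J_1<j\le J_2,\\ \mathrm{sgn}(y)\min(|y|,c_0\lambda_j),&J_2<j\le J_1.\end{cases}$$
Thus the intermediate levels are soft thresholded if $p<\nu$, as in Donoho et al. (1996) but with different thresholds, and are clipped if $p>\nu$. The estimator does not depend on $p'$.

## 3 Main Results

Conditions (A1)–(A3) are in force throughout. We first estimate sums of localized functions of the observations.

Let $g$ be a Lipschitz function with compact support, and let $h=2^{-j}$ with $j\ge0$. For a finite set $A$ of indices, write
$$g_k(x)=g(x/h-k),\qquad U_{A,k}=\sum_{i\in A}g_k(X_i),\qquad S_{A,k}=U_{A,k}-EU_{A,k}.$$
Also put
$$\tilde g_k(x)=\int_{-\infty}^x|g_k'|,\qquad \sigma_k(i,i')=\mathrm{Cov}(\tilde g_k(X_i),\tilde g_k(X_{i'}))\ge0.$$
All sums over $k$ below have finitely many nonzero terms. The first lemma is a form of the inequalities of Newman (1984).

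**Lemma 3.1** (a) For Lipschitz functions $F,G$ and all $i,\ell\ge1$,
$$|\mathrm{Cov}(F(U_{A,k}),G(U_{B,k}))|\le \mathrm{Lip}(F)\,\mathrm{Lip}(G)\sum_{a\in A,\,a'\in B}\sigma_k(a,a'),\tag{3.1}$$
$$\sum_k\sum_{i':|i'-i|\ge\ell}\sigma_k(i,i')\le Ch^{-2}\ell^{-\alpha}.\tag{3.2}$$

(b) Let $B_1,\ldots,B_m$ be disjoint, and let $\Delta$ be the sum of $\sigma_k(i,i')$ over the ordered pairs of indices belonging to different sets. Let $S=\sum_aS_{B_a,k}$, and let $S^*$ be the sum of independent copies of its $m$ terms. Then $|ES^2-E(S^*)^2|\le\Delta$ and, for $x>0$,
$$E(|S|-2x)_+^2\le E(|S^*|-x)_+^2+C\Delta.\tag{3.3}$$

**Proof:** Suppose that $\tilde U\pm U$ and $\tilde V\pm V$ are nondecreasing functions of the observations. Adding the inequalities $\mathrm{Cov}(\tilde U+U,\tilde V\pm V)\ge0$ and $\mathrm{Cov}(\tilde U-U,\tilde V\mp V)\ge0$ gives $|\mathrm{Cov}(U,V)|\le\mathrm{Cov}(\tilde U,\tilde V)$. For (3.1), take $\tilde U=\mathrm{Lip}(F)\sum_{a\in A}\tilde g_k(X_a)$, and choose $\tilde V$ similarly.

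Next let $\tilde g$ be the sum of those $\tilde g_k$ that are not constant on $[0,1]$. Its Lipschitz constant is at most $C/h$. The cross covariances are nonnegative, so
$$\sum_k\sigma_k(i,i')\le\mathrm{Cov}(\tilde g(X_i),\tilde g(X_{i'}))\le Ch^{-2}\mathrm{Cov}(X_i,X_{i'}).$$
This gives (3.2).

The first assertion in (b) follows from (3.1). Applying (3.1) to sines and cosines, and separating one set $B_a$ at a time, gives $|Ee^{\mathrm i\xi S}-Ee^{\mathrm i\xi S^*}|\le4\xi^2\Delta$. Choose a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and write $\chi(y)=\int\cos(\xi y)\hat\chi(\xi)d\xi$ with $\hat\chi\in L_1$. The function
$$\Phi(y)=y^2-2x^2\int\frac{1-\cos(\xi y/x)}{\xi^2}\hat\chi(\xi)\,d\xi$$
satisfies $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=2-2\chi(y/x)$. Hence $(|y|-2x)_+^2\le\Phi(y)\le(|y|-x)_+^2$. Since $|E\Phi(S)-E\Phi(S^*)|\le(1+8\|\hat\chi\|_1)\Delta$, we obtain (3.3). ∎

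We now relate the tails of $S_{A,k}$ to the crowding of observations in small cells. Let $T_{A,k}$ be the number of $i\in A$ with $X_i\in[kh,(k+1)h)$, and put
$$\kappa_h=\begin{cases}h^{\alpha-2},&\alpha<2,\\ (1+j)^{12},&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$
Note that $\kappa_h\ge\max(1,h^{\alpha-2})$ and that $\kappa_h$ is nonincreasing in $h$.

Fix $R\ge1$. Let $\Gamma\ge1$ be the least number such that
$$\sum_kE[T_{A,k};\,T_{A,k}>t]\le\Gamma|A|\kappa_ht^{-1-\alpha}\tag{3.4}$$
for all intervals $A\subset\{1,\ldots,N\}$, all dyadic $h\le1$ and all $t\ge R|A|h$. The left side is at most $|A|1_{\{t<|A|\}}$. Therefore $\Gamma\le N^{1+\alpha}<\infty$, and for $|A|=1$ inequality (3.4) holds for every $t>0$.

Lemma 3.2 bounds the tails in terms of $\Gamma$. Lemma 3.3 then uses these tails to bound $\Gamma$ itself.

**Lemma 3.2** For every interval $A\subset\{1,\ldots,N\}$ with $|A|=n$, every dyadic $h\le1$ and every $x>0$,
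$$\sum_kE(|S_{A,k}|-x)_+^2\le C(\Gamma+R^\alpha)\,n\kappa_h\Big\{x^{-\alpha}+\Big(\frac{nh}{x^2}\Big)^\alpha\Big\},\tag{3.5}$$
where $C$ does not depend on $R$.

**Proof:** Write $\Gamma'=\Gamma+R^\alpha$.

*Step 1: blocks.* Given $t>0$, cut $A$ into consecutive blocks $B_a$ of length $\ell=\max\{1,\lfloor t/(Rh)\rfloor\}$, the last one possibly shorter. Then $\ell\ge t/(2Rh)$, and (3.4) applies to each block at every threshold $y\ge t$.

Put $Y_{a,k}=U_{B_a,k}$. There is $c_1$, depending only on $g$, such that $|Y_{a,k}|\le c_1\max_{|k'-k|\le c_1}T_{B_a,k'}$. Using the identity $E[T^2;T>t]=tE[T;T>t]+\int_t^\infty E[T;T>y]dy$, we get
$$\sum_k\sum_aE[Y_{a,k}^2;\,|Y_{a,k}|>c_1t]\le C\Gamma n\kappa_ht^{-\alpha}.\tag{3.6}$$
Let $\Delta_k$ be the sum of $\sigma_k(i,i')$ over $i,i'\in A$ with $|i-i'|\ge\ell$. By (3.2),
$$\sum_k\Delta_k\le Cnh^{-2}\ell^{-\alpha}\le CR^\alpha n\kappa_ht^{-\alpha}.\tag{3.7}$$

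*Step 2: variances.* Apply Lemma 3.1(b) separately to the odd and the even blocks. Since $\sum_aE|Y_{a,k}|\le Cnh$,
$$ES_{A,k}^2\le2\sum_aEY_{a,k}^2+2\Delta_k\le c_2nht+2\sum_aE[Y_{a,k}^2;|Y_{a,k}|>c_1t]+2\Delta_k.$$
Hence, for every interval $A$ and every $t>0$,
$$\sum_k(ES_{A,k}^2-c_2|A|ht)_+\le C\Gamma'|A|\kappa_ht^{-\alpha}.$$

Now take any partition of $A$ into intervals $A_a$, and put $v_k=\sum_aES_{A_a,k}^2$. Add the last inequality over the $A_a$ and choose $t=y/(2c_2nh)$. Since $v1_{\{v>y\}}\le2(v-y/2)_+$, we obtain
$$\sum_kv_k1_{\{v_k>y\}}\le CQy^{-\alpha}\quad(y>0),\qquad Q=\Gamma'n\kappa_h(nh)^\alpha.$$
With $d=\alpha+2$, it follows that
$$\sum_k\min\{v_k,v_k^dx^{2-2d}\}\le\sum_{i\ge0}2^{(1-i)(d-1)}\sum_kv_k1_{\{v_k>2^{-i}x^2\}}\le CQx^{-2\alpha}.\tag{3.8}$$

*Step 3: tails.* We use the truncation method of Fuk and Nagaev (1971). Take the blocks of Step 1 with $t=x/(2c_1d)$, and let $v_k$ correspond to this partition. Let $S_k^*$ be the centered sum of independent copies of the $Y_{a,k}$ with $a$ odd. Clip each copy at $\pm c_1t$, and write $S_k^*=S_k'+S_k''$, where $S'_k$ is the centered sum of the clipped variables. By (3.6),
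$$\sum_kE(S_k'')^2\le C\Gamma n\kappa_hx^{-\alpha}.$$

Clipping does not increase variances, so $E(S_k')^2\le v_k$. The summands of $S_k'$ are bounded by $x/d$. Bennett's (1962) inequality implies that a sum of independent centered variables bounded by $\beta$, with total variance at most $v$, exceeds $y$ with probability at most $(ev/(\beta y))^{y/\beta}$. Taking $\beta=y/d$ gives
$$P(|S_k'|>y)\le2(edv_k/y^2)^d\qquad(y\ge x).$$
Therefore $E(|S_k'|-x)_+^2\le C\min\{v_k,v_k^dx^{2-2d}\}$.

By (3.8), $\sum_kE(|S_k^*|-x)_+^2$ is bounded by the right side of (3.5). By (3.3) and (3.7), the same bound holds for the true sum over the odd blocks, with threshold $2x$. The even blocks are treated in the same way. This proves (3.5) with threshold $4x$ on the left, and we replace $x$ by $x/4$. ∎

**Lemma 3.3** There is a constant $R$ for which $\Gamma\le C$. Consequently, in the notation of Lemma 3.2,
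$$\sum_kE(|S_{A,k}|-x)_+^2\le Cn\kappa_h\Big\{x^{-\alpha}+\Big(\frac{nh}{x^2}\Big)^\alpha\Big\}.\tag{3.9}$$

**Proof:** Until the last step, no constant depends on $R$. Fix an interval $A$ with $|A|=n$, a width $h=2^{-j}$ and $t\ge Rnh$. For $i\in A$, let $\mathcal E_i$ be the event that the cell of width $h$ containing $X_i$ contains more than $t$ of the observations indexed by $A$. The left side of (3.4) equals $\sum_{i\in A}P(\mathcal E_i)$. We shall prove
$$P(\mathcal E_i)\le C_*\{(\Gamma+R^\alpha)/R+R^2\}\kappa_ht^{-1-\alpha}.\tag{3.10}$$
This is trivial for $t\le8$ and for $t\ge n$, so suppose that $8<t<n$.

*Step 1: splitting by distance from $i$.* Let $\ell_0$ be the power of two in $(t/8,t/4]$, and let $\ell$ run over the powers of two in $[\ell_0,n]$. Fix $\delta>0$ with $\delta(\alpha+3)\le1$ and, if $\alpha\ne2$, with $\delta(2\alpha+7)<|\alpha-2|$. Define
$$\pi_\ell=\begin{cases}(\ell/n)^\delta,&\alpha<2,\\ \max\{(\ell/n)^\delta,(1+j)^{-1}\},&\alpha=2,\\ \max\{(\ell/n)^\delta,(\ell_0/\ell)^\delta\},&\alpha>2.\end{cases}$$
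Since $n\le t/h$, there are at most $j+3$ values of $\ell$. Summing geometric series, we find in all three cases, with some $c_3\ge1$,
$$\pi_\ell\le1,\qquad \pi_\ell^{\alpha+3}\ge\frac\ell n,\qquad\sum_\ell\pi_\ell\le c_3,\qquad\sum_\ell\pi_\ell^{-2\alpha-7}\ell^{2-\alpha}\le C\kappa_ht^{2-\alpha}.\tag{3.11}$$

Put $y_\ell=\pi_\ell t/(4c_3)$ and $B_\ell^\pm=\{i'\in A:\ell\le\pm(i'-i)<2\ell\}$. At most $t/2$ indices satisfy $|i'-i|<\ell_0$, and $2\sum_\ell y_\ell\le t/2$. Hence on $\mathcal E_i$ some $B_\ell^\pm$ contributes more than $y_\ell$ observations to the cell of $X_i$.

*Step 2: enlarging the cell.* Fix $B=B_\ell^\pm$ and write $y=y_\ell$. Let $w$ be the largest integer power of two not exceeding $\pi_\ell^{\alpha+3}t/(R\ell)$. By (3.11), this last quantity is at least $t/(Rn)\ge h$, so $w\ge h$. If $R\ge32Mc_3$, we also have $w\le1$ and $8M\ell w\le y$.

Let $g$ be the continuous function that equals one on $[0,1]$, vanishes outside $[-1,2]$ and is linear in between. Form $g_k$, $U_{B,k}$ and $S_{B,k}$ with width $w$. Then $Eg_k(X_i)\le2Mw$ and $EU_{B,k}\le y/4$. Lemma 3.2 with $x=y/8$ and Markov's inequality give
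$$\sum_kP(U_{B,k}>y/2)\le\sum_kP(S_{B,k}>y/4)\le C(\Gamma+R^\alpha)\ell\kappa_hy^{-2-\alpha}.$$
Here we used $\kappa_w\le\kappa_h$ and $\ell w\le y$.

Choose $F$ with $1_{(y,\infty)}\le F\le1_{(y/2,\infty)}$ and $\mathrm{Lip}(F)=2/y$. Each cell of width $h$ lies in a cell of width $w$, on which one of the $g_k$ equals one. So the probability that $B$ contributes more than $y$ observations to the cell of $X_i$ is at most $\sum_kE[g_k(X_i)F(U_{B,k})]$. By Lemma 3.1(a), this is at most
$$2Mw\sum_kP(U_{B,k}>y/2)+Cy^{-1}w^{-2}\ell^{-\alpha}
\le C\,\frac{\Gamma+R^\alpha}{R}\,\pi_\ell\kappa_ht^{-1-\alpha}+CR^2t^{-3}\pi_\ell^{-2\alpha-7}\ell^{2-\alpha}.$$
Summing over $\ell$ and the two signs, and using (3.11), proves (3.10).

*Step 3: conclusion.* By (3.10) and the definition of $\Gamma$,
$$\Gamma\le C_*\{(\Gamma+R^\alpha)/R+R^2\},$$
where we may suppose $C_*\ge1$. Take $R=\max(2C_*,32Mc_3)$. Since $\Gamma$ is finite, it follows that $\Gamma\le C$. Now (3.9) follows from (3.5). ∎

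We apply this to the empirical coefficients. Let $Z_j=(Z_{j,k})_{k\in K_j}$ denote either of the vectors $2^{j/2}(\hat\alpha_{j,k}-\alpha_{j,k})$ and $2^{j/2}(\hat\beta_{j,k}-\beta_{j,k})$. Functions of vectors are taken coordinatewise. Write
$$[V]_j=(E\|V\|_{j,p'}^2)^{1/2},\qquad H_j(z)=z(\epsilon_j/z)^{\nu/p'},\qquad \Lambda(x)=\begin{cases}(1+\log x)^{1/\nu},&p'=\nu,\\ 1,&p'\ne\nu.\end{cases}$$

**Lemma 3.4** If $\epsilon_j\le\lambda\le1$, then
$$[\,|Z_j|\wedge\lambda\,]_j\le C\{H_j(\lambda)+\epsilon_j\Lambda(\lambda/\epsilon_j)\}.\tag{3.12}$$
If $0<\lambda\le z_j\le1$, then
$$[(|Z_j|-\lambda)_+]_j\le C\{H_j(\lambda)+2^{-j/p'}z_j\Lambda(z_j/\lambda)\}.\tag{3.13}$$
In particular, if $z_j\le1$, then
$$[Z_j]_j\le C(\epsilon_j+2^{-j/p'}z_j)\Lambda(2^j).\tag{3.14}$$

**Proof:** We have $Z_{j,k}=S_{A,k}/(Nh)$, with $A=\{1,\ldots,N\}$ and $g=\phi$ or $\psi$. In all cases $\epsilon_j\le1$. Thus $2^j\le N$, and $\kappa_h(Nh)^{-1-\alpha}\le C\epsilon_j^\nu$. Taking $x=Nhz$ in (3.9) gives
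$$E\|(|Z_j|-z)_+\|_{j,2}^2\le C\epsilon_j^\nu z^{2-\nu}\qquad(0<z\le1).\tag{3.15}$$
Markov's inequality, together with (3.15) at $z/2$, yields
$$2^{-j}\sum_{k\in K_j}P(|Z_{j,k}|>z)\le C\min\{1,(\epsilon_j/z)^\nu\}\qquad(0<z\le1).$$
For $p'<\infty$, Jensen's inequality and integration of this tail bound give
$$[\,|Z_j|\wedge\lambda\,]_j^{p'}\le C\epsilon_j^{p'}+C\int_{\epsilon_j}^\lambda H_j(z)^{p'}\frac{dz}z,\qquad
[(|Z_j|\wedge z_j-\lambda)_+]_j^{p'}\le C\int_\lambda^{z_j}H_j(z)^{p'}\frac{dz}z.$$
The function $H_j$ is a multiple of a power of $z$, and is constant only when $p'=\nu$. Moreover $H_j(\epsilon_j)=\epsilon_j$ and $H_j(z_j)=2^{-j/p'}z_j$. This proves (3.12), and bounds $[(|Z_j|\wedge z_j-\lambda)_+]_j$ by the right side of (3.13). For $p'=\infty$ both bounds are immediate.

It remains to treat $(|Z_j|-z_j)_+$. Since $\|v\|_{j,p'}\le2^{j(1/2-1/p')}\|v\|_{j,2}$ and $(\epsilon_j/z_j)^\nu=2^{-j}$, inequality (3.15) gives
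$$[(|Z_j|-z_j)_+]_j\le C2^{-j/p'}z_j.$$
This proves (3.13). Taking $\lambda=\epsilon_j$ in (3.13) gives (3.14). ∎

Suppose that $p'\ge p$. By (2.1) and (2.2), $\|f-P_{j_0}f\|_{p'}\le C2^{-s'j_0}$. By (2.1), $E\|\hat f_N-P_{j_0}f\|_{p'}^2\le C[Z_{j_0}]_{j_0}^2$. Together with (3.14), these estimates prove our result for the linear estimator.

**Theorem 3.5:** *Suppose that (A1)–(A3) hold, that $p'\ge p$ and that $2^{j_0(\gamma+2/\nu)}\le\bar N$. Then the estimator (2.3) satisfies*
$$E\|\hat f_N-f\|_{p'}^2\le C\Big\{\frac{2^{j_0\{\gamma+2(1/\nu-1/p')_+\}}}{\bar N}\,\Lambda(2^{j_0})^2+2^{-2s'j_0}\Big\}.\tag{3.16}$$
*In particular, the risk is at most $C\bar N^{-\tau_2}$ if $p'>\nu$ and $j_0=\lfloor J_2\rfloor$. It is at most $C\bar N^{-\tau_1}$ if $p=p'<\nu$ and $j_0=\lfloor J_1\rfloor$.*

The estimator (2.5) covers all values of $p$ and $p'$ allowed by (A2) and (A3).

**Lemma 3.6** We have $E\|\tilde f_N-f\|_{p'}^2\le C\bar N^{-\tau}$ if $\tau_1\ne\tau_2$. If $\tau_1=\tau_2$, the same bound holds with an extra factor $(\log N)^2$.

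**Proof:** Put $\rho_1=2^{-J_1s}=\bar N^{-\tau_1/2}$ and $\rho_2=2^{-J_2s'}=\bar N^{-\tau_2/2}$. Then
$$\epsilon_j=\rho_12^{-(J_1-j)\gamma/2},\qquad 2^{-j/p'}z_j=\rho_22^{-(J_2-j)(\gamma/2+1/\nu-1/p')},\tag{3.17}$$
and $\gamma/2+1/\nu-1/p'>0$. By (2.1) and Minkowski's inequality, it suffices to add the $[\cdot]_j$-norms of the errors at the separate levels. We show that the total is at most $C(\rho_1+\rho_2)$, with an extra factor $\log N$ if $\tau_1=\tau_2$.

*High and low levels.* The levels $j>\max(J_1,J_2)$ contribute at most $C(\rho_1+\rho_2)$, by (2.2). For the scaling coefficients and the levels $j\le\min(J_1,J_2)$, use (3.14) and (3.17). If $p'\ne\nu$, their contribution is at most $C(\rho_1+\rho_2)$. If $p'=\nu$, the two expressions in (3.17) coincide, and the contribution is at most $C\min(\rho_1,\rho_2)\log N$. This is at most $C(\rho_1+\rho_2)$ unless $\tau_1=\tau_2$.

*Intermediate levels.* These occur only if $p\ne\nu$. Regard $j$ as a real variable. By (2.4), $\log\theta_j$ and $\log\lambda_j$ are affine in $j$, with slopes independent of $N$, and
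$$\theta_{J_1}=1,\quad\lambda_{J_1}=\epsilon_{J_1},\qquad\theta_{J_2}=2^{-J_2},\quad\lambda_{J_2}=z_{J_2}.$$
For $j$ between $J_1$ and $J_2$ we therefore have $\epsilon_j\le\lambda_j\le\min(z_j,1)$, and
$$\log(\lambda_j/\epsilon_j)\le C|j-J_1|,\qquad\log(z_j/\lambda_j)\le C|j-J_2|.\tag{3.18}$$
The numbers $m_j=H_j(\lambda_j)=\lambda_j\theta_j^{1/p'}$ interpolate geometrically between $m_{J_1}=\rho_1$ and $m_{J_2}=\rho_2$. Their ratio does not depend on $N$, and equals one only if $\tau_1=\tau_2$. Hence $\sum_j m_j$, taken over the intermediate levels, satisfies the required bound.

Suppose that $p<\nu$, so that $J_1<j\le J_2$. Soft thresholding satisfies
$$|\eta_j(b+Z)-b|\le(|Z|-\lambda_j)_++\min(|b|,2\lambda_j).$$
By (3.13), (3.17) and (3.18), the first term contributes at most $C(\sum_jm_j+\rho_2)$ in total. For the second, recall that $\|b_j\|_{j,p}\le c_0\lambda_j\theta_j^{1/p}$. If $p'\ge p$, its norm is at most
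$$(2\lambda_j)^{1-p/p'}\|b_j\|_{j,p}^{p/p'}\le Cm_j.$$
If $p'<p$, its norm is at most $C2^{-js}$, and these bounds sum to at most $C\rho_1$.

Suppose that $p>\nu$, so that $J_2<j\le J_1$. Clipping satisfies
$$|\eta_j(b+Z)-b|\le2c_0(|Z|\wedge\lambda_j)+(|b|-c_0\lambda_j)_+.$$
By (3.12), (3.17) and (3.18), the first term contributes at most $C(\sum_jm_j+\rho_1)$. If $p=\infty$, the second term vanishes. If $p'<p<\infty$, its norm is at most
$$(c_0\lambda_j)^{1-p/p'}\|b_j\|_{j,p}^{p/p'}\le Cm_j.$$
If $p'\ge p$, its norm is at most $C2^{-js'}$, and these bounds sum to at most $C\rho_2$. ∎

We turn to the lower bound. Fix a $C^\infty$ density $f_0$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$. Put $M_0=\max\{\|f_0\|_\infty,\|f_0\|_{B^s_{p,q}}\}$.

**Lemma 3.7** Let $M>M_0$. For all large $N$ and every estimator $f_N^*$, there is a strictly stationary sequence satisfying (A1) and (A2) for which $E\|f_N^*-f\|_{p'}^2\ge cN^{-\tau}$.

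**Proof:** *Step 1: the densities.* Let $h=2^{-j}\le1/4$. Put $w=2h$ if $\alpha<2$ and $w=1/2$ if $\alpha\ge2$. Partition $[1/4,3/4)$ into *windows* $W=[y,y+w)$. Their right halves consist of $1/(4h)$ cells $I_k=[kh,(k+1)h)$. Choose a nonempty set $\mathcal K$ of indices of these cells. Let $\mathcal I=\bigcup_{k\in\mathcal K}I_k$, and let $\theta=h|\mathcal K|$ be its length.

Fix a nonzero $C^\infty$ function $\zeta$ supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. For $\omega\in\{0,1\}^{\mathcal K}$ put
$$f_\omega=f_0+tG_\omega,\qquad G_\omega(x)=\sum_{k\in\mathcal K}\omega_k\zeta(x/h-k),$$
where
$$t=c_4\min\{1,\ h^s\theta^{-1/p},\ (Nh^\gamma\theta^{2/\nu})^{-1/2}\}\tag{3.19}$$
and $c_4\le1/2$ is a small constant.

By Taylor's formula and the vanishing moments of $\psi$,
$$\|D_iG_\omega\|_p\le C\min\{\|G_\omega\|_p,\,2^{-i(r+1)}\|G_\omega^{(r+1)}\|_p\}\le C\theta^{1/p}\min\{1,2^{(j-i)(r+1)}\}.$$
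Also $\|P_0G_\omega\|_p\le C\theta^{1/p}$. Since $0<s<r+1$, we get $\|G_\omega\|_{B^s_{p,q}}\le Ch^{-s}\theta^{1/p}$. So every $f_\omega$ is a density satisfying (A2) if $c_4$ is small.

*Step 2: the sequences.* We use the representation of a distribution as the law of the largest point of a Poisson process, familiar from extreme value theory (Resnick (1987)). On the interior of a window $W=[y,y+w)$ define
$$\mu_\omega(x)=f_\omega(x)\Big/\int_y^xf_\omega.$$
Outside $\mathcal I$ this equals $1/(x-y)$. On $I_k\subset\mathcal I$ it depends on $\omega$ only through $\omega_k$. There $h\le w/2\le x-y\le w$, so that
$$\frac1{3w}\le\mu_\omega(x)\le\frac6w,\qquad\Big|\mu_\omega(x)-\frac1{x-y}\Big|\le\frac{8t}w.\tag{3.20}$$
Let
$$m=\big\lceil\{C_0/(12\theta w^3)\}^{1/(1+\alpha)}\big\rceil.$$
For $i\ge1$ take the following objects, all independent:

- a variable $Y_i$ with density $f_0$;
- a Poisson process $\Pi_i$ on $[1/4,3/4)\setminus\mathcal I$ with intensity $\mu_\omega$;
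- a Poisson process $\Pi_i'$ on $\mathcal I$ with intensity $\mu_\omega/m$.

The laws of $Y_i$ and $\Pi_i$ do not depend on $\omega$. Let $V_{i,W}$ and $V'_{i,W}$ be the largest points of $\Pi_i$ and $\Pi_i'$ in $W$, taken to be $y$ if there is no point. Set $X_i=Y_i$ if $Y_i\notin[1/4,3/4)$, and
$$X_i=\max\{V_{i,W},V'_{i,W},\ldots,V'_{i+m-1,W}\}\qquad\text{if }Y_i\in W.$$

The sequence is strictly stationary. The superposition $\Pi_i\cup\Pi_i'\cup\cdots\cup\Pi'_{i+m-1}$ has intensity $\mu_\omega$. Hence, for $x$ in the interior of $W$,
$$P(X_i\le x\mid Y_i\in W)=\exp\Big(-\int_x^{y+w}\mu_\omega\Big)=\frac1w\int_y^xf_\omega.$$
As $P(Y_i\in W)=w$, the density of $X_i$ is $f_\omega$. Each $X_i$ is a nondecreasing function of the independent variables $Y_l$, $V_{l,W}$, $V'_{l,W}$. The sequence is therefore associated (Esary, Proschan and Walkup (1967)).

*Step 3: the covariances.* Let $\mathcal F$ be generated by all the $\Pi_l'$. The $X_i$ are conditionally independent given $\mathcal F$. So for $i\ne i'$,
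$$\mathrm{Cov}(X_i,X_{i'})\le\mathrm{Var}\,E(X_1\mid\mathcal F).$$
Up to an additive constant, $E(X_1\mid\mathcal F)=w\sum_W\xi_W$, where
$$\xi_W=E\big(\max\{V_{1,W},V'_{1,W},\ldots,V'_{m,W}\}-V_{1,W}\mid\mathcal F\big).$$
The $\xi_W$ are independent and lie in $[0,w]$. Moreover, $\xi_W=0$ unless one of $\Pi_1',\ldots,\Pi_m'$ has a point in $W$. By (3.20), this event has probability at most $6|\mathcal I\cap W|/w$. Hence $\mathrm{Cov}(X_i,X_{i'})\le6\theta w^3$.

The covariance is zero when $|i-i'|\ge m$. Thus, for every $n\ge1$,
$$n^\alpha u(n)\le12(m-1)^{1+\alpha}\theta w^3\le C_0,$$
and (A1) holds.

*Step 4: the information.* The sample is a fixed function of $\Pi_1',\ldots,\Pi'_{N+m-1}$ and of independent objects whose laws do not depend on $\omega$. The Kullback–Leibler divergence between Poisson processes with integrable intensities $\mu,\mu'$ is
$$\int\{\mu\log(\mu/\mu')-\mu+\mu'\}\le\int(\mu-\mu')^2/\mu'.$$
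Let $\omega$ and $\omega'$ differ in one coordinate. By (3.20), the divergence between the corresponding laws of the sample is at most $C(N/m+1)ht^2/w$. Our choices of $m$ and $w$ give $mw\ge c\theta^{-2/\nu}h^{1-\gamma}$. So the divergence is at most
$$Ct^2(Nh^\gamma\theta^{2/\nu}+1)\le Cc_4^2.$$
For small $c_4$, Pinsker's inequality shows that the total variation distance is at most $1/2$.

On the cell where they differ, $f_\omega$ and $f_{\omega'}$ are at $L_1$-distance $th\|\zeta\|_1$. Averaging over $\omega$ and summing over the cells, as in Assouad's lemma (Tsybakov (2009)), gives
$$\max_\omega E_\omega\int_{\mathcal I}|f_N^*-f_\omega|\ge\tfrac14t\theta\|\zeta\|_1.$$
By the inequalities of Hölder and Jensen,
$$\max_\omega E_\omega\|f_N^*-f_\omega\|_{p'}^2\ge ct^2\theta^{2/p'}.$$

Finally, compute $J_1,J_2$ with $N$ in place of $\bar N$. In (3.19), the choice $j=\lfloor J_1\rfloor$, $\theta=1/4$ gives $t^2\theta^{2/p'}\ge cN^{-\tau_1}$. The choice $j=\lfloor J_2\rfloor$, $\theta=h$ gives $t^2\theta^{2/p'}\ge cN^{-\tau_2}$. ∎

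Define
$$\mathcal R_N=\inf_{f_N^*}\sup E\|f_N^*-f\|_{p'}^2,$$
where the infimum is over all estimators and the supremum is over all sequences satisfying (A1) and (A2). Lemmas 3.6 and 3.7 and Theorem 3.5 yield our main result.

**Theorem 3.8:** *Let the parameters be as in (A1)–(A3), let $M>M_0$, and let $\tau$ be given by (1.1). For all large $N$ the following statements hold.*

*(i) If $\alpha\ne2$ and $\tau_1\ne\tau_2$, then*
$$cN^{-\tau}\le\mathcal R_N\le CN^{-\tau}.$$

*(ii) In all cases, $cN^{-\tau}\le\mathcal R_N\le CN^{-\tau}(\log N)^6$.*

*(iii) The estimator (2.5) attains the upper bounds in (i) and (ii). If $\alpha\ne2$, and either $p'\ge p$ and $p'>\nu$, or $p=p'<\nu$, then the linear estimator at the level given in Theorem 3.5 has maximal risk at most $C\mathcal R_N$.*

*These statements remain true if the supremum is restricted to strictly stationary sequences.*

## 4 Remarks

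As printed in the preprint version, the bound (3.12) of Prakasa Rao (2003) does not tend to zero, because the factor $N^{-p'}$ in the moments of the empirical coefficients is dropped in its derivation. If this factor is restored and the covariance term is inserted in his inequality (3.4), that term contributes a quantity of order $2^{4j_0}/N$. The resulting rate is at best $N^{-2s'/(2s'+4)}$. In (3.16) above, the exponent $4$ is replaced by $\gamma+2(1/\nu-1/p')_+$. This is smaller than $4$ for every $\alpha>0$, and equals $1$ when $\alpha\ge2$ and $p'\le\nu$.

A direct calculation shows that $\tau_1<\tau_2$ if and only if
$$\frac{2s+\gamma}{p'}>\frac\gamma p+\frac s{1+\alpha}.\tag{4.1}$$
So, under the conditions of Theorem 3.8, the classical rate $N^{-2s/(2s+1)}$ holds if $\alpha>2$ and (4.1) is satisfied. It fails by a power of $N$ if $\alpha<2$ or if the strict reverse of (4.1) holds. As $\alpha\to\infty$, the exponents $\tau_1$ and $\tau_2$ tend to those of Donoho et al. (1996). For $\alpha\ne2$, the sparse zone $\tau_2<\tau_1$ carries no logarithmic factor, in contrast to the independent case. The lower bound there comes from a single cell that receives clusters of observations.

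Both critical values have counterparts in earlier work. The index $\nu=2(1+\alpha)$ appears in the moment inequality of Birkel (1988) for bounded associated variables. The value $\alpha=2$ corresponds to the cube root in the covariance inequality for indicators of Bagai and Prakasa Rao (1991).

We have not determined the exact logarithmic factors when $\alpha=2$ or $\tau_1=\tau_2$. The estimators use knowledge of $s$, $p$ and $\alpha$, and also of $M$ when clipping is needed. Adaptation is not considered here.

## References

Bagai, I., and Prakasa Rao, B.L.S. (1991) Estimation of the survival function for stationary associated processes, *Statist. Probab. Lett.* **12**, 385-391.

Bennett, G. (1962) Probability inequalities for the sum of independent random variables, *J. Amer. Statist. Assoc.* **57**, 33-45.

Birkel, T. (1988) Moment bounds for associated sequences, *Ann. Probab.* **16**, 1184-1193.

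Chaubey, Y.P., Doosti, H., and Prakasa Rao, B.L.S. (2006) Wavelet based estimation of the derivatives of a density with associated variables, *Int. J. Pure Appl. Math.* **27**, no. 1.

Chesneau, C., Dewan, I., and Doosti, H. (2012) Wavelet linear density estimation for associated stratified size-biased sample, *J. Nonparametr. Stat.* **24**, 429-445.

Cox, J.T., and Grimmett, G. (1984) Central limit theorems for associated random variables and the percolation model, *Ann. Probab.* **12**, 514-528.

Dedecker, J., and Merlevède, F. (2017) Density estimation for $\tilde\beta$-dependent sequences, *Electron. J. Stat.* **11**, 981-1021.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., and Picard, D. (1996) Density estimation by wavelet thresholding, *Ann. Statist.* **24**, 508-539.

Esary, J.D., Proschan, F., and Walkup, D.W. (1967) Association of random variables, with applications, *Ann. Math. Statist.* **38**, 1466-1474.

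Fuk, D.Kh., and Nagaev, S.V. (1971) Probability inequalities for sums of independent random variables, *Theory Probab. Appl.* **16**, 643-660.

Gannaz, I., and Wintenberger, O. (2010) Adaptive density estimation under weak dependence, *ESAIM Probab. Stat.* **14**, 151-172.

Meyer, Y. (1990) *Ondelettes et Opérateurs*, Hermann, Paris.

Newman, C.M. (1984) Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, Ed. Y.L. Tong, Institute of Mathematical Statistics, Hayward, CA, pp. 127-140.

Prakasa Rao, B.L.S. (2003) Wavelet linear density estimation for associated sequences, Preprint isid/ms/2003/02, Indian Statistical Institute, New Delhi; *J. Indian Statist. Assoc.* **41**, 369-379.

Ragache, N., and Wintenberger, O. (2006) Convergence rates for density estimators of weakly dependent time series, arXiv:math/0603254.

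Resnick, S.I. (1987) *Extreme Values, Regular Variation, and Point Processes*, Springer, New York.

Shao, Q.M., and Yu, H. (1996) Weak convergence for weighted empirical processes of dependent sequences, *Ann. Probab.* **24**, 2098-2127.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.
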